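# Shrinking Projection Algorithms and the Complexity Exponent of Monotone Lipschitz Equilibrium Problems in Infinite-Dimensional Banach Spaces

Claude

*Autonomous unpublished manuscript*

We determine, up to the exponent, how many convex sections $F(x,\cdot)$ are needed to solve a monotone equilibrium problem with Lipschitz sections on a bounded convex body of an arbitrary infinite-dimensional Banach space. For gap $\varepsilon$ the answer is $\varepsilon^{-q-o(1)}$, where $q$ is the infimum of the power types of the equivalent uniformly convex norms. If the space is not superreflexive, no uniform rate exists. A shrinking projection algorithm gives the upper bound. The lower bound holds for randomized algorithms with any fixed number of parallel queries, and already for convex–concave games. The same exponent is obtained for Lipschitz convex minimization with a subgradient oracle.

## 1. Introduction and Preliminaries

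Throughout, $E$ is an infinite-dimensional real Banach space with dual $E^*$ and closed unit ball $B_E$. The set $C$ is closed and convex, with $B_E\subset C\subset RB_E$ for some $R\ge1$. Every bounded closed convex set with nonempty interior takes this form after translation and scaling. The equilibrium problem for $F:C\times C\to\mathbb R$ is

$$\text{find } x\in C \text{ with } F(x,y)\ge0,\quad\forall y\in C. \tag{1.1}$$

Its solution set is $EP(F)$. We use the standard conditions of [2, 3]:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) each *section* $F(x,\cdot)$ is convex and weakly lower semicontinuous.

Under these conditions the nonnegative function

$$\operatorname{gap}_F(x)=\sup_{y\in C}F(y,x) \tag{1.2}$$

vanishes exactly on $EP(F)$. Let $\mathcal M$ be the class of bifunctions that satisfy (A1)–(A4) and have $1$-Lipschitz sections. Two special cases will be relevant.

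(I) Let $\mathcal S$ consist of those $F\in\mathcal M$ for which $F(x,y)=-F(y,x)$ and $EP(F)\ne\emptyset$. These are symmetric convex–concave zero-sum games. Here $\operatorname{gap}_F(x)\le\varepsilon$ means that $F(x,y)\ge-\varepsilon$ for every $y\in C$.

(II) If $F\in\mathcal M$ and $A:C\to E^*$ is bounded, monotone and hemicontinuous, then a positive multiple of $F(x,y)+\langle Ax,y-x\rangle$ lies in $\mathcal M$. This is the generalized equilibrium problem, with solution set $EP(F,A)$.

In a Hilbert space, the resolvent $T_r^Fx$ is the unique $u\in C$ such that

$$F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C; \tag{1.3}$$

see [2, 3]. Building on [4, 5], Kim, Cho and Qin [1] proved the following result. We state it with the weights $\gamma_n$ bounded away from zero, as its proof requires.

**Theorem KCQ.** *Let $D$ be a closed convex subset of a Hilbert space. Let $F_1,F_2$ satisfy (A1)–(A4) on $D$, let $A$ and $B$ be $\alpha$- and $\beta$-inverse-strongly monotone, and let $S:D\to D$ be a $k$-strict pseudocontraction. Suppose that $\mathcal F=EP(F_1,A)\cap EP(F_2,B)\cap \operatorname{Fix}S\neq\emptyset$. Starting from $x_1\in C_1=D$, put*

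$$\begin{gathered}
z_n=\gamma_nT^{F_1}_{r_n}(x_n-r_nAx_n)+(1-\gamma_n)T^{F_2}_{s_n}(x_n-s_nBx_n),\\
y_n=\alpha_nx_n+(1-\alpha_n)\big(\beta_nz_n+(1-\beta_n)Sz_n\big),\\
C_{n+1}=\{w\in C_n:\|y_n-w\|\le\|x_n-w\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1 .
\end{gathered}$$

*If $\alpha_n,\beta_n,\gamma_n,r_n,s_n$ stay in compact subsets of $[0,1)$, $[k,1)$, $(0,1)$, $(0,2\alpha)$, $(0,2\beta)$, respectively, then $x_n\to P_{\mathcal F}x_1$.*

Resolvent schemes for common solutions have also been developed in Banach spaces; see [6]. Each resolvent, however, is another equilibrium problem. Extragradient and linesearch methods [7, 8] avoid it by solving convex programs built from sections. This raises two questions. How many sections does (1.1) really require? And is uniform convexity, so often assumed in the Banach space theory, necessary for a rate of convergence?

We use the following model. A *method with $n$ rounds and width $L$* chooses at most $L$ points of $C$ in each round, on the basis of the earlier answers. It receives the whole function $F(x,\cdot)$ for every $x$ in their convex hull. After $n$ rounds it returns a point $\bar x\in C$. Its computations are unrestricted. A randomized method is a random choice among such methods for which the error is measurable. For matrix games, a section query is the first-order query studied in [9].

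For $2\le p<\infty$, an equivalent norm $|\cdot|$ on $E$ has modulus of convexity of *power type $p$* if and only if there is $c>0$ such that

$$\Big|\frac{x+y}2\Big|^p+c\|x-y\|^p\le\frac{|x|^p+|y|^p}2,\quad\forall x,y\in E; \tag{1.4}$$

see [10]. Let $q=q(E)$ be the infimum of the $p$ for which such a norm exists. If there is none, put $q=\infty$ and $1/q=0$. The number $q$ is the martingale cotype index of $E$, and it is finite exactly when $E$ is superreflexive [11, 12].

The closest earlier results concern convex minimization and online learning. Nemirovsky and Yudin [13] obtained upper bounds by mirror descent and matching lower bounds in $L^p$ spaces. Smooth and parallel versions appear in [14, 15]. Sridharan and Tewari [16] and Srebro, Sridharan and Tewari [17] showed that martingale type governs *online* regret. There the adversary may change the function in every round, so their lower bounds do not apply to one fixed problem.

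For a fixed problem, Sridharan [18] gave lower bounds through the nonsequential fat-shattering dimension. These reflect the Rademacher type of $E^*$, and they match the online exponent when Rademacher type and martingale type agree. The two notions can be far apart: there is even a nonreflexive space of Rademacher type $2$ [19]. Moreover, lower bounds for minimization do not by themselves apply to $\mathcal S$, since one section of $F(x,y)=f(y)-f(x)$ reveals $f$ up to a constant.

We prove that the exponent is $q(E)$ in every infinite-dimensional space, for both $\mathcal M$ and $\mathcal S$. The contribution is the lower bound. To our knowledge, it is new in this generality even for convex minimization. Its main idea is that a long block of a nearly extremal martingale has large norm but is almost zero at any point chosen in advance. Such blocks can be added to a problem without disturbing earlier answers.

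We need three known results.

**Lemma 1.1** (Pisier [11]; see [16, 17] for this formulation). *Let*

$$M(m)=\sup\ \mathbb E\Big\|\sum_{k=1}^m\epsilon_k\,a_k(\epsilon_1,\dots,\epsilon_{k-1})\Big\|, \tag{1.5}$$

*where the $\epsilon_k$ are independent uniform signs and the supremum is over all functions $a_k$ with values in $B_{E^*}$. If $M(m)=O(m^\gamma)$ for some $\gamma\in(1/2,1)$, then $q(E)\le1/(1-\gamma)$.*

**Lemma 1.2** (Dvoretzky; see [20]). *Every infinite-dimensional Banach space contains almost isometric copies of $\ell_2^d$ for all $d$.*

**Lemma 1.3** (Pisier; see [20]). *A Banach space either contains almost isometric copies of $\ell_1^d$ for all $d$, or has Rademacher type greater than $1$. In the second case, for each $\eta>0$ there is $\nu$ such that any $\nu$ vectors $b_i$ of the unit ball admit signs with $\|\sum\pm b_i\|\le\eta\nu$.*

A *tree of height $n$* is a finite rooted tree whose leaves all have depth $n$. Each node $t$ other than the root carries a label $b_t\in B_{E^*}$, and each nonleaf node carries a probability distribution on its children. These distributions define a random branch, whose labels we denote by $\xi_1,\dots,\xi_n$.

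The tree is *$\delta$-null* if $\mathbb E|b_t(x)|\le\delta$ whenever $x\in B_E$ is fixed and $t$ is the random child of a fixed node. The *margin* of a finite family of functionals is the distance from $0$ to its convex hull. The margin of a tree is the least margin of a branch. Put

$$\theta_n=\sup\{\theta\ge0:\text{ for every }\delta>0\text{ some }\delta\text{-null tree of height }n\text{ has margin}\ge\theta\}.$$

Clearly $1\ge\theta_1\ge\theta_2\ge\dots\ge0$. These trees are finite analogues of the weakly null trees used for the Szlenk index [21].

**Lemma 1.4.** *Let $\alpha>\theta_n$ and $\eta>0$. If $\delta$ is small enough, then in every $\delta$-null tree of height $n$ the random branch has margin at least $\alpha$ with probability less than $\eta$.*

*Proof.* Suppose that the probability is at least $\eta$, and let $\pi(v)$ be its conditional value at a node $v$. Keep the root. Keep a node $v$ of depth $j$ if its parent is kept and $\pi(v)\ge2^{-j}\eta$.

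The kept children of a kept node of depth $j<n$ have total probability at least $2^{-j}\eta-2^{-j-1}\eta\ge2^{-n}\eta$. Conditioning on them gives a $(2^n\delta/\eta)$-null tree. Its leaves have $\pi>0$, hence $\pi=1$, so its margin is at least $\alpha$. For small $\delta$ this contradicts $\alpha>\theta_n$. □

The next proof adapts the blocking argument of James [22].

**Lemma 1.5.** *For all $m,n\ge1$, $\theta_{mn}\le\theta_m\theta_n$.*

*Proof.* Let $0<\theta<\theta_{mn}$ and $\alpha>\theta_n$. Take a $\delta$-null tree of height $mn$ and margin at least $\theta$, with $\delta$ small. Let $v$ have depth $jn$, where $0\le j<m$. By Lemma 1.4, with probability greater than $1/2$ the next $n$ labels after $v$ have a convex combination $a$ with $\|a\|<\alpha$.

Make the endpoints of these paths the children of $v$, with the conditional distribution and the labels $a/\alpha$. Starting from the root, we get a $(2n\delta/\alpha)$-null tree of height $m$ and margin at least $\theta/\alpha$. Thus $\theta\le\alpha\theta_m$, and the claim follows. □

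**Lemma 1.6.** *For every $N$ there is $\delta_N>0$ such that every $\delta_N$-null tree of height $N$ satisfies*

$$\mathbb E\|\xi_1+\dots+\xi_N\|\le2+\sum_{k=1}^N\theta_k .$$

*Proof.* Retaining only the levels in a nonempty set $J\subset\{1,\dots,N\}$ turns a $\delta$-null tree into a $\delta$-null tree of height $|J|$. Apply Lemma 1.4 with $\eta=2^{-N}/N$. For small $\delta$, outside an event of probability at most $1/N$, every family $(\xi_j)_{j\in J}$ has margin less than $\theta_{|J|}+1/N$.

In that case, for each $z\in B_E$, the $k$th largest of the numbers $\xi_j(z)$ is less than $\theta_k+1/N$. Hence $\|\sum\xi_j\|\le1+\sum\theta_k$. The exceptional event contributes at most $1$ to the expectation. □

The last lemma turns an increasing chain of convex functions into a game. It is a convex version of the classical game in which the larger number wins.

**Lemma 1.7.** *Let $\theta>0$, and let $g_0\le g_1\le\dots\le g_m=g_0+\theta$ be convex $1$-Lipschitz functions on $C$. Put*

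$$w_k=\frac{g_k-g_{k-1}}\theta,\qquad \bar g_k=\frac{g_{k-1}+g_k}2,\qquad F(x,y)=\sum_{k=1}^mw_k(x)\big(\bar g_k(y)-\bar g_k(x)\big). \tag{1.6}$$

*Then $F\in\mathcal M$, $F$ is skew-symmetric, and*

$$F(x,y)=\sum_{k=1}^mw_k(x)\bar g_k(y)-g_0(x)-\frac\theta2 . \tag{1.7}$$

*Every common minimizer of the $g_k$ belongs to $EP(F)$.*

*Proof.* The numbers $w_k(x)$ are nonnegative and sum to $1$. So the sections are convex and $1$-Lipschitz, and the last assertion holds. Also $F$ is continuous and vanishes on the diagonal. With $\Delta_k=g_k(y)-g_k(x)$ we have $\Delta_m=\Delta_0$, and therefore

$$F(x,y)+F(y,x)=-\frac1{2\theta}\sum_{k=1}^m(\Delta_k^2-\Delta_{k-1}^2)=0 .$$

Finally, $\sum w_k\bar g_k=(g_m^2-g_0^2)/(2\theta)=g_0+\theta/2$, which gives (1.7). □

## 2. Main Results

**Theorem 2.1.** *Let $E$ be an infinite-dimensional real Banach space, let $C$ be closed and convex with $B_E\subset C\subset RB_E$, and put $q=q(E)$.*

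(a) *For all $n,L\ge1$, every randomized method with $n$ rounds and width $L$ satisfies*

$$\sup_{F\in\mathcal S}\ \mathbb E\operatorname{gap}_F(\bar x)\ \ge\ \frac12\,(n+1)^{-1/q}. \tag{2.1}$$

(b) *Suppose that an equivalent norm $|\cdot|$ satisfies (1.4). Let $P$ denote its metric projection, and put $\rho=\sup_{x\in C}|x|$. Given $F\in\mathcal M$ and $\varepsilon>0$, define*

$$\begin{gathered}
x_1=0,\qquad C_1=C,\\
C_{k+1}=\{w\in C_k:F(x_k,w)\le-\varepsilon\},\\
x_{k+1}=P_{C_{k+1}}x_1 .
\end{gathered} \tag{2.2}$$

*Then $C_{n+1}=\emptyset$ for some $n\le1+\rho^p/(2c\varepsilon^p)$. The sections at $x_1,\dots,x_n$ determine a convex combination $\bar x$ of these points with $\operatorname{gap}_F(\bar x)\le\varepsilon$.*

*Proof.* We prove (b) first, and then (a) in four further steps.

**Step 1. The upper bound.** The scheme (2.2) combines the shrinking projection of [5] with the cuts of the level method [23], and its analysis is the usual one.

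The space is reflexive and each $C_k$ is closed and convex, so the projection exists when $C_k\ne\emptyset$. Suppose that $C_{k+1}\ne\emptyset$. Then $F(x_k,x_{k+1})\le-\varepsilon$ gives $\|x_{k+1}-x_k\|\ge\varepsilon$. The midpoint of $x_k$ and $x_{k+1}$ lies in $C_k$, so (1.4) yields

$$|x_{k+1}|^p\ge|x_k|^p+2c\varepsilon^p .$$

This proves the bound on $n$. Since $C_{n+1}=\emptyset$, the convex set

$$\{a\in\mathbb R^n:\text{ there is }w\in C\text{ with }a_k\ge F(x_k,w)\text{ for all }k\}$$

misses $(-\infty,-\varepsilon)^n$. Separation gives a probability vector $(\lambda_k)$ with $\sum\lambda_kF(x_k,w)\ge-\varepsilon$ on $C$. For $\bar x=\sum\lambda_kx_k$ and $w\in C$, conditions (A4) and (A2) give

$$F(w,\bar x)\le\sum\lambda_kF(w,x_k)\le-\sum\lambda_kF(x_k,w)\le\varepsilon .$$

**Step 2. We show that**

$$\theta_n\ge n^{-1/q},\quad\forall n\ge1 . \tag{2.3}$$

Let $0<\lambda<1$ and $K\ge1$. Lemma 1.2 gives a linear map $U:\ell_2^{nK}\to E^*$ with $\lambda\|v\|\le\|Uv\|\le\|v\|$. Give every node of depth $j-1$ equally likely children labelled $Ue_{j,1},\dots,Ue_{j,K}$. This tree is $K^{-1/2}$-null and has margin at least $\lambda n^{-1/2}$. Hence $\theta_n\ge n^{-1/2}$, which proves (2.3) if $q=2$ or $n=1$.

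Now let $2<q\le\infty$, and suppose that (2.3) fails at some $n_0\ge2$. Choose $\sigma\in(1/q,1/2)$ with $\theta_{n_0}\le n_0^{-\sigma}$. By Lemma 1.5 and monotonicity,

$$\theta_k\le n_0^\sigma k^{-\sigma},\quad\forall k\ge1. \tag{2.4}$$

Fix $\gamma$ with $1-\sigma<\gamma<1-1/q$, and note that $\gamma>1/2$. We shall prove that $M(m)=O(m^\gamma)$.

The function $M$ is nondecreasing and $M(1)=1$. Let $S_1,\dots,S_m$ be the partial sums of a sum as in (1.5). By Doob's inequality, their norm reaches $2M(m)$ with probability at most $1/2$. At the first such time it is at most $3M(m)$. Conditionally on the past, the remaining terms form a sum of the same kind with at most $m$ terms. Induction therefore gives

$$\mathbb P\big(\max_k\|S_k\|>3iM(m)\big)\le2^{-i},\qquad i=0,1,2,\dots.$$

Consequently, for every integer $l\ge1$,

$$\mathbb E\big[\|S_m\|\,\mathbf 1_{\{\|S_m\|>3lM(m)\}}\big]\le3M(m)\sum_{i\ge l}(i+1)2^{-i}=6(l+2)2^{-l}M(m). \tag{2.5}$$

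Put $N=2^l$. Split a sum as in (1.5) with $Nm$ terms into consecutive block sums $D_1,\dots,D_N$ of $m$ terms each. With $\delta_N$ from Lemma 1.6, set

$$\Lambda=3lM(m)+\frac{\sqrt m}{\delta_N},\qquad \xi_j=\frac{D_j}\Lambda\,\mathbf 1_{\{\|D_j\|\le\Lambda\}} .$$

The $\xi_j$ label a tree whose nodes of depth $j$ are the sign sequences of length $jm$. Fix $x\in B_E$. Conditionally on the earlier blocks, the scalar $D_j(x)$ is a sum of $m$ orthogonal terms bounded by $1$. Its conditional absolute mean is thus at most $\sqrt m$, and the tree is $\delta_N$-null.

Apply Lemma 1.6 to this tree, and apply (2.5) conditionally to each block to bound the discarded parts. We obtain

$$M(Nm)\le\Big(3lM(m)+\frac{\sqrt m}{\delta_N}\Big)\Big(2+\sum_{k=1}^N\theta_k\Big)+6(l+2)M(m). \tag{2.6}$$

By (2.4), the coefficient of $M(m)$ is $O(N^{1-\sigma}\log N)$. Fix $l$ so large that it is at most $N^\gamma$. Then

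$$M(Nm)\le N^\gamma M(m)+A\sqrt m,$$

where $A$ does not depend on $m$. Hence

$$\frac{M(N^{k+1})}{N^{(k+1)\gamma}}\le\frac{M(N^k)}{N^{k\gamma}}+AN^{k(1/2-\gamma)} .$$

The last term is summable in $k$, so $M(m)=O(m^\gamma)$. Lemma 1.1 now gives $q\le1/(1-\gamma)<q$. This contradiction proves (2.3).

**Step 3. A nearly biorthogonal tree.** Write $t\preceq t'$ if $t$ equals $t'$ or is an ancestor of $t'$. An *antichain* is a set of pairwise incomparable nodes. For a leaf $s$, let $s_j$ be the node of depth $j$ on its branch.

Let $N\ge1$, $0<\theta<N^{-1/q}$ and $\delta>0$. We claim that there is an integer $\nu$ with the following property. For **every** $K$, the full $K$-ary tree of height $N$ has labels $b_t\in B_{E^*}$, and points $z_s\in B_E$ indexed by its leaves, such that:

- (T1) $b_t(z_s)\ge\theta$ if $t\preceq s$;
- (T2) $|b_t(z_s)|\le\delta$ if $t\not\preceq s$;
- (T3) for each $x\in B_E$, the set $\{t:|b_t(x)|>\delta\}$ contains no antichain of size $\nu$.

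We distinguish the two cases of Lemma 1.3 for $E^*$.

*Case 1: $E^*$ contains almost isometric copies of every $\ell_1^d$.* Take independent uniform signs $r_t$, one for each nonroot node, on a finite probability space $\Omega$. Let $Y$ be the $\ell_1$-sum of $N$ copies of $L^1(\Omega)$. Choose $\lambda\in(\theta,1)$ and a linear map $U:Y\to E^*$ with $\lambda\|v\|\le\|Uv\|\le\|v\|$. If $t$ has depth $j$, let $b_t$ be the image of $r_t$ placed in the $j$th copy.

The element $\theta(r_{s_1},\dots,r_{s_N})$ of $Y^*$ induces a functional of norm less than $1$ on the finite-dimensional space $U(Y)$. This functional is evaluation at some $z_s\in B_E$. So $b_t(z_s)$ equals $\theta$ on the branch of $s$ and $0$ off it. Bessel's inequality in each copy gives $\sum_tb_t(x)^2\le N$ for $x\in B_E$. Any $\nu>N/\delta^2$ therefore works.

*Case 2: $E^*$ has type greater than $1$.* Choose $\nu$ so that any $\nu$ elements of $B_{E^*}$ have a signed sum of norm at most $\nu\delta/4$. Fix $K$.

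By (2.3), for every $\delta'>0$ there is a $\delta'$-null tree of height $N$ with margin greater than $\theta$. Call it the old tree. The convex hull of the labels on a branch is compact and misses $\theta B_{E^*}$. By weak* separation, each old leaf has a point of $B_E$ at which all labels of its branch are at least $\theta$.

Map the $K$-ary tree randomly into the old tree. The root goes to the root. If $v$ goes to $v'$, the $K$ children of $v$ go to independent random children of $v'$. Pull back the labels and the points. Then (T1) holds. Furthermore,

$$\mathbb E|b_t(y)|\le\delta' \tag{2.7}$$

for every random $y\in B_E$ determined by the images of the nodes outside the subtree rooted at $t$. Indeed, given those images, the image of $t$ is still a random child of the image of its parent.

For each antichain $J$ and each sign vector $\tau$ on $J$, put $v_{J,\tau}=\sum_{t\in J}\tau_tb_t$. Choose $y_{J,\tau}\in B_E$, depending only on $v_{J,\tau}$, with

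$$v_{J,\tau}(y_{J,\tau})\ge\|v_{J,\tau}\|-\delta/8 .$$

Estimate (2.7) applies to $y=z_s$ when $t\not\preceq s$. It also applies to $y=y_{J,\tau}$ when $t\notin J$ and $J\cup\{t\}$ is an antichain. The number of these pairs $(t,y)$ depends only on $K$ and $N$. For small $\delta'$, Markov's inequality therefore gives an outcome in which $|b_t(y)|\le\delta/8$ for all of them. Fix such an outcome. It satisfies (T2).

To check (T3), let $I$ be an antichain of size $\nu$ and $\tau$ any sign vector on $I$. Choose $\tau'$ with $\|v_{I,\tau'}\|\le\nu\delta/4$, and let $J=\{t\in I:\tau_t=\tau'_t\}$. Then $v_{I,\tau'}=v_{J,\tau}-v_{I\setminus J,\tau}$. Evaluating this at $y_{J,\tau}$ gives

$$\|v_{J,\tau}\|\le\frac{\nu\delta}4+\frac{(\nu+1)\delta}8\le\frac{\nu\delta}2 .$$

The same bound holds for $I\setminus J$. Thus $\|v_{I,\tau}\|\le\nu\delta$ for every $\tau$. Equivalently, $\sum_{t\in I}|b_t(x)|\le\nu\delta$ for all $x\in B_E$, which proves (T3).

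**Step 4. The bifunctions.** Let $0<\kappa<\theta/(8N)$, and take a tree from Step 3 with $\delta=\kappa/(2R)$. Write $|t|$ for the depth of $t$. Define

$$h_t=\theta-(2|t|-1)\kappa-b_t,\qquad u_0=\max\{\theta,\ \max_th_t\},\qquad f_0=u_0-\theta .$$

The decreasing constant terms are a device from [13]. For a leaf $s$ and $1\le j\le N$, put

$$f_j=\max\{f_{j-1},h_{s_j}\},\qquad u_j=\max\{f_j,\ \theta-2j\kappa,\ \max_{t\succ s_j}h_t\},$$

omitting the empty maximum when $j=N$. These functions are convex and $1$-Lipschitz, and

$$0\le f_0\le f_1\le\dots\le f_N\le u_N\le\dots\le u_1\le u_0=f_0+\theta . \tag{2.8}$$

Let $F_s$ be the bifunction that Lemma 1.7 assigns to the chain $f_0,\dots,f_N,u_N,\dots,u_0$.

By (T1) and (T2), $h_{s_j}(z_s)\le0$, and $h_t(z_s)\le\theta-2(|t|-1)\kappa$ for all $t$. Hence

$$f_j(z_s)=0,\qquad u_j(z_s)=\theta-2j\kappa,\qquad 0\le j\le N .$$

So $z_s$ minimizes every function in the chain. Therefore $z_s\in EP(F_s)$ and $F_s\in\mathcal S$.

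Now take $y=z_s$ in (1.7). The terms coming from $f_0,\dots,f_N$ vanish. The other terms have total weight $(u_0(x)-f_N(x))/\theta$, and each has $\bar g_k(z_s)\le\theta$. It follows that

$$F_s(x,z_s)\le u_0(x)-f_N(x)-f_0(x)-\frac\theta2=\frac\theta2-f_N(x),\quad\forall x\in C. \tag{2.9}$$

Say that a node $t$ *avoids* $x$ if $|b_{t'}(x)|<\kappa$ for all $t'\succeq t$. If $s_j$ avoids $x$, then

$$h_{s_j}(x)>\theta-2j\kappa,\qquad h_t(x)<\theta-2j\kappa\quad\text{for all }t\succ s_j . \tag{2.10}$$

Thus $u_j(x)=f_j(x)$, and all weights in (1.6) between $f_j$ and $u_j$ vanish at $x$. The remaining terms involve only $f_0,\dots,f_j$ and $u_j,\dots,u_0$, which are determined by $s_j$. We have shown:

$$\text{if }t\text{ avoids }x,\text{ then the whole section }F_s(x,\cdot)\text{ is the same for all leaves }s\succeq t. \tag{2.11}$$

**Step 5. Counting leaves.** Consider a deterministic method with $n<N$ rounds and width $L$. Regard its output as a query in round $n+1$.

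We define *good* nodes of depth at most $n+1$ by induction. We maintain the property that, for $j\le n$, all leaves below a good node of depth $j$ produce the same answers in the first $j$ rounds. The root is good. If $v$ is good and has depth $j-1$, the points chosen in round $j$ are the same for all leaves below $v$. Call a child of $v$ good if it avoids all these points. It then avoids their convex hull, so (2.11) preserves the stated property.

Fix one of the chosen points $x$. Each child that does not avoid $x$ has a node $t'$ in its subtree with $|b_{t'}(x/R)|>\delta$. Nodes taken from different children form an antichain. By (T3), at most $L\nu$ children of $v$ fail to be good. Consequently, for a uniformly random leaf $s$,

$$\mathbb P\big(s_{n+1}\text{ avoids the output on }F_s\big)\ge1-\frac{NL\nu}K . \tag{2.12}$$

Take $N=n+1$. On the event in (2.12), skew-symmetry, (2.9) and (2.10) give

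$$\operatorname{gap}_{F_s}(\bar x)\ge F_s(z_s,\bar x)\ge f_N(\bar x)-\frac\theta2\ge\frac\theta2-2N\kappa .$$

The family $(F_s)$ was chosen independently of the method. We may therefore average over the random choices of a randomized method. Since the gap is nonnegative, we get

$$\max_s\mathbb E\operatorname{gap}_{F_s}(\bar x)\ge\Big(1-\frac{NL\nu}K\Big)\Big(\frac\theta2-2N\kappa\Big).$$

Recall that $\nu$ does not depend on $K$. Letting $K\to\infty$, then $\kappa\to0$, and finally $\theta\uparrow N^{-1/q}$ proves (2.1). □

Let $\mathcal N(\varepsilon)$ be the least number of rounds with which some deterministic method of width $1$ guarantees gap at most $\varepsilon$ on $\mathcal M$.

**Corollary 2.2.** *Let $E$ and $C$ be as in Theorem 2.1.*

(a) *If $E$ is superreflexive, then*

$$\lim_{\varepsilon\downarrow0}\frac{\log\mathcal N(\varepsilon)}{\log(1/\varepsilon)}=q(E).$$

*If the infimum defining $q(E)$ is attained, then $\mathcal N(\varepsilon)=\Theta(\varepsilon^{-q(E)})$.*

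(b) *If $E$ is not superreflexive, then $\mathcal N(\varepsilon)=\infty$ for every $\varepsilon<1/2$.*

*Both statements remain true for $\mathcal S$ in place of $\mathcal M$, and for randomized methods of any fixed width with the expected gap as error.*

*Proof.* For finite $q$, Theorem 2.1 gives $\mathcal N(\varepsilon)\ge(2\varepsilon)^{-q}-1$. It also gives $\mathcal N(\varepsilon)=O(\varepsilon^{-p})$ for every available power type $p$. For $q=\infty$, the right side of (2.1) is $1/2$ for all $n$. The same bounds apply to each of the listed variants. □

**Remark 2.3.** Theorem 2.1 is also a renorming criterion. Suppose that, for one value of $n$ and some $p\ge 2$, a method has worst-case expected gap less than $\frac12(n+1)^{-1/p}$ on $\mathcal S$. Then $q(E)<p$. So $E$ has an equivalent norm of power type $p$, and (2.2) solves every problem in $\mathcal M$ to gap $\varepsilon$ with $O(\varepsilon^{-p})$ sections.

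We give two applications of the proof. The first concerns convex minimization. An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. An example is the oracle returning the value and the subdifferential.

**Theorem 2.4.** *Let $E$ and $C$ be as in Theorem 2.1. For every randomized method that makes $n$ rounds of at most $L$ queries in $C$ to a local oracle and returns $\bar x\in C$,*

$$\sup_\varphi\ \mathbb E\big[\varphi(\bar x)-\inf_C\varphi\big]\ge(n+1)^{-1/q(E)},$$

*where $\varphi$ ranges over the convex $1$-Lipschitz functions on $E$. If $q(E)<p<\infty$, then $O(\varepsilon^{-p})$ subgradients suffice for error $\varepsilon$.*

*Proof.* Take $N=n+1$ and $\varphi_s=\max_{j\le N}h_{s_j}$. If $s_j$ avoids $x$, then (2.10) shows that $\varphi_s=\max_{i\le j}h_{s_i}$ near $x$. So the argument of Step 5 applies. On the event in (2.12) we have $\varphi_s(\bar x)\ge\theta-2N\kappa$, while $\varphi_s(z_s)\le0$. Passing to the same limits gives the lower bound.

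For the upper bound, run (2.2) with $a_k(w-x_k)$ in place of $F(x_k,w)$, where $a_k\in\partial\varphi(x_k)$. As in Step 1, after $O(\varepsilon^{-p})$ queries we have $\sum\lambda_ka_k(x_k-w)\le\varepsilon$ on $C$. Convexity then gives $\varphi(\bar x)-\varphi(w)\le\varepsilon$ for all $w\in C$. □

The second application gives the cost of one resolvent step in Theorem KCQ, for Lipschitz sections on a ball.

**Theorem 2.5.** *Let $C$ be the unit ball of an infinite-dimensional Hilbert space, and let $r>0$.*

(a) *For $F\in\mathcal M$ and $x\in C$, $n$ sections suffice to find $T_r^Fx$ to within $4r/\sqrt n$.*

(b) *If $n\ge r^2/2$, every randomized method with $n$ rounds and finite width $L$ satisfies*

$$\sup_{F\in\mathcal S}\mathbb E\|\bar x-T_r^F0\|\ge\frac r{8\sqrt n}.$$

*Proof.* (a) We use a weighted form of the follow-the-leader rule; compare [24]. Put $y_1=x$ and

$$\ell_k(w)=rF(y_k,w)+\tfrac12\|w-x\|^2 .$$

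Let $y_{k+1}$ minimize $\sum_{i\le k}i\ell_i$ on $C$, with minimum value $m_k$. Set $m_0=0$ and $W_k=k(k+1)/2$. Strong convexity and comparison with $w=x$ give $\|y_k-x\|\le r$. Hence $\ell_k(w)\ge\ell_k(y_k)-2rd+d^2/2$, where $d=\|w-y_k\|$. It follows that

$$m_k\ge m_{k-1}+k\ell_k(y_k)+\min_{d\ge0}\Big(\frac{W_k}2d^2-2krd\Big)\ge m_{k-1}+k\ell_k(y_k)-4r^2 .$$

For $u=T_r^Fx$, (1.3) and (A2) give $\ell_k(y_k)-\ell_k(u)\ge\frac12\|y_k-u\|^2$. Since $m_n\le\sum_{k\le n} k\ell_k(u)$, we obtain $\sum_{k\le n}k\|y_k-u\|^2\le8nr^2$. Thus $W_n^{-1}\sum_{k\le n} ky_k$ is within $4r/\sqrt n$ of $u$.

(b) Take $N=2n$ and $\theta=r/N$. Let the $b_t$ be orthonormal, and put $z_s=\theta\sum_jb_{s_j}$. Then $\|z_s\|^2=r\theta\le1$, and (T1)–(T3) hold with any $\nu>\delta^{-2}$. So Step 4 and (2.12) apply.

For $u=T_r^{F_s}0$, (1.3) and (2.9) give

$$0\le F_s(u,z_s)+\frac1r\langle z_s-u,u\rangle\le\frac\theta2-f_N(u)+\frac{\|z_s\|^2}{4r}=\frac{3\theta}4-f_N(u).$$

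Hence $b_{s_j}(u)\ge\theta/4-(2N-1)\kappa$ for every $j$. On the event in (2.12), $|b_{s_j}(\bar x)|<\kappa$ for $j=n+1,\dots,2n$. Therefore

$$\|\bar x-u\|\ge\sqrt n\,\Big(\frac\theta4-2N\kappa\Big).$$

Average as in Step 5, and let $K\to\infty$ and then $\kappa\to0$. □

**Remark 2.6.** On the unit ball of a Hilbert space, the iterates of (2.2) satisfy $\|x_{k+1}\|^2\ge\|x_k\|^2+\varepsilon^2$, by the same projection inequality as in [1, (2.15)]. So $n$ sections achieve every accuracy $\varepsilon>n^{-1/2}$. By (2.1), this is asymptotically within a factor $2$ of the best possible.

**Remark 2.7.** The results count queries, not arithmetic operations, and the hard instances depend on $n$ and $L$. When the infimum $q(E)$ is not attained, the upper and lower bounds agree only in the exponent. Our upper bounds concern a single equilibrium problem; we do not claim them for the common solution problem of [1].
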